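\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pmean}{\widehat{m}}
\newcommand{\pCov}{\widehat{C}}
\newcommand{\py}{\widehat{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\bar\theta}
\newcommand{\td}{\theta^\dagger}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tP}{\widetilde{P}}

\title{Exponential Convergence of Iterated Kalman Inversion\\ For Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
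Huang, Schneider and Stuart proposed to solve inverse problems by filtering an autoregressive process, with parameter $\alpha$, against repeated copies of the data. For linear forward maps they proved exponential convergence to a regularized least squares solution. We extend their theorem to nonlinear forward maps, for extended Kalman inversion (ExKI), unscented Kalman inversion (UKI) and the Gaussian approximation which underlies both.

There are two main results. The first concerns the unmodified algorithms and maps with a Lipschitz derivative. Near a stationary point of the classical Tikhonov functional with small residual, we construct a steady state which attracts an explicit neighbourhood exponentially fast. The constants are absolute, and for linear maps the smallness conditions are void. The dependence of the residual condition on $\alpha$ is sharp up to a constant. Under a small source condition the theorem holds uniformly as the regularization is removed, and leads to order optimal error bounds. The second result is global: if the linearization point of ExKI is shifted and the step is damped, the iteration converges exponentially for every $C^2$ forward map, every initial mean and almost every prior mean. For linear maps this variant is still the Kalman filter.
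\end{abstract}

\section{Introduction}

\subsection{Overview}

We consider the recovery of $\theta\in\R^{N_\theta}$ from data $y=\G(\theta)+\eta\in\R^{N_y}$, where $\G$ is the forward map and $\eta$ is noise. The method of Huang, Schneider and Stuart \cite{HSS} applies a Gaussian filter to
\begin{equation}\label{eq:sds}
\begin{aligned}
\theta_{n+1}&=\alpha\theta_n+(1-\alpha)r_0+\omega_{n+1}, &\omega_{n+1}&\sim\N(0,\Sigma_\omega),\\
y_{n+1}&=\G(\theta_{n+1})+\nu_{n+1}, &\nu_{n+1}&\sim\N(0,\Sigma_\nu),
\end{aligned}
\end{equation}
with every observation set equal to $y$. Here $\alpha\in(0,1]$ and $\Sigma_\omega,\Sigma_\nu\succ0$. Their main result \cite[Theorem 1]{HSS} assumes that $\G(\theta)=G\theta$, and that $G$ is injective if $\alpha=1$. It states that the mean and covariance $(m_n,C_n)$ of the filter converge exponentially to a unique steady state, and that $m_\infty$ minimizes
\begin{equation}\label{eq:HSS}
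\tfrac12\|\Sigma_\nu^{-1/2}(y-G\theta)\|^2+\tfrac{1-\alpha}{2}\|\pCov_\infty^{-1/2}(\theta-r_0)\|^2,
\qquad \pCov_\infty=\alpha^2C_\infty+\Sigma_\omega .
\end{equation}
The applications in \cite{HSS} are nonlinear, and a justification in that setting is left open there.

Two difficulties arise when $\G$ is nonlinear. The covariance recursion now depends on the mean, so it cannot be solved first. Moreover, the innovation (the data minus its prediction) does not tend to zero, since it has to balance the pull towards $r_0$. It is at least of order $1-\alpha$, whereas the restoring force in unobserved directions is of order $(1-\alpha)^2$. A term-by-term perturbation argument compares the curvature of $\G$ times the innovation with this force. For a fixed nonlinear problem it therefore fails as $\alpha\to1$, which is the relevant limit for accurate data.

We show that the large terms in the equations for the mean and the covariance cancel. The quantity which governs convergence is the residual at a stationary point of the classical Tikhonov functional
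\begin{equation}\label{eq:Phi}
\Phi_R(\theta)=\tfrac12\|\Sigma_\nu^{-1/2}(y-\G(\theta))\|^2+\tfrac{(1-\alpha)^2}{2}\|\Sigma_\omega^{-1/2}(\theta-r_0)\|^2 .
\end{equation}
Under the standard source condition, and for small noise, this residual has the required order $(1-\alpha)^2$.

\subsection{Our Contributions}

\begin{itemize}
\item We prove exponential convergence of ExKI, UKI and the Gaussian approximation algorithm (GAA) for nonlinear $\G$, and characterize the limit (Theorem \ref{th:main}). The theorem of \cite{HSS} is the case of zero curvature. For $\alpha<1$ no rank, convexity or tangential cone condition is assumed.
\item We identify a combination of the mean and covariance whose limit, for linear $\G$, minimizes \eqref{eq:Phi} (Proposition \ref{pr:id} and Theorem \ref{th:main}). In contrast to \eqref{eq:HSS}, this penalty does not depend on the forward map.
\item Under a small source condition the theorem applies uniformly in $\alpha$, down to the noise level $\delta$. With warm starts, an error $O(\delta^{1/2})$ is reached from the prior mean in $O(\delta^{-1/2}\log\delta^{-1})$ steps (Corollary \ref{co:reg}).
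\item We show that the residual condition is sharp up to a constant, even when $\Phi_R$ has a single, nondegenerate stationary point (Proposition \ref{pr:sharp}).
\item We give a variant of ExKI which converges exponentially with no smallness condition (Theorem \ref{th:global}).
\end{itemize}

Section \ref{sec:A} describes the algorithms, Section \ref{sec:T} states the convergence theory, and Section \ref{sec:V} treats the variant. All proofs are collected in Appendix \ref{sec:app}.

\subsection{Literature Review}

The closest work is \cite{HSS}, whose linear theorem is also presented in \cite{CRS}. Gao, Yan and Zhou \cite{GYZ} bound the effect of a surrogate model on the limit of the same iteration, in the linear case. Related dynamics with multiplicative inflation converge exponentially for linear maps \cite{HH,HHRS,CHMW}. Huang and Huang \cite{HH} also identify the nonsingular stationary points of their version of ExKI for bijective nonlinear $\G$, without proving convergence to them. The recent large-time analysis of the mean-field ensemble filter in \cite{HPS} concerns linear models.

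For nonlinear maps, Chada and Tong \cite{CT} and Weissmann \cite{W} obtain algebraic rates for ensemble Kalman inversion under assumptions of convexity type. Their dynamics differ from \eqref{eq:sds}, and the penalty is added to the observations as in \cite{CST}. Stability theory for the extended Kalman filter \cite{RGYU,K} gives local convergence for exact data generated by the model, and bounded errors for small disturbances. When $\alpha<1$, constant data act in \eqref{eq:sds} as a persistent disturbance, so this theory does not give convergence to a limit. We know of no published extension of \cite[Theorem 1]{HSS} to nonlinear maps.

Several of our tools are borrowed. The source condition and the estimate for Tikhonov minimizers are due to Engl, Kunisch and Neubauer \cite{EKN}. Decreasing the regularization parameter in order to remain in a basin of attraction is the idea behind the methods of Bakushinskii \cite{Ba} and Ramlau \cite{Ra}. Lemma \ref{le:max} is a simple case of discrete maximal regularity \cite{Bl}, proved by a duality argument familiar from \cite{FS}. Our change of variables is a Gaussian form of the classical ground state transformation of the Ornstein--Uhlenbeck process. The view of a Kalman update as a preconditioned gradient step appears in \cite{BC,O,HSS}, and the descent argument in Theorem \ref{th:global} is the standard one for Armijo's rule \cite{Ar}.

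\section{Nonlinear Kalman Inversion Algorithms}\label{sec:A}

\subsection{Gaussian, Unscented and Extended Approximations}

We recall the three deterministic algorithms of \cite{HSS}. Each starts from $m_0$ and $C_0\succeq0$ and repeats two steps.
\begin{itemize}
\item Prediction step:
\[
\pmean_n=\alpha m_{n-1}+(1-\alpha)r_0,\qquad \pCov_n=\alpha^2C_{n-1}+\Sigma_\omega .
\]
\item Analysis step:
\[
m_n=\pmean_n+\pCov_n^{\theta y}(\pCov_n^{yy})^{-1}(y-\py_n),\qquad
C_n=\pCov_n-\pCov_n^{\theta y}(\pCov_n^{yy})^{-1}(\pCov_n^{\theta y})^T .
\]
\end{itemize}
Let $T_n$ be the lower triangular Cholesky factor of $\pCov_n$ and put $\G_n(\xi)=\G(\pmean_n+T_n\xi)$. The GAA and UKI use
\[
\pCov_n^{\theta y}=\int T_n\xi\,(\G_n-\py_n)^T d\pi,\qquad
\pCov_n^{yy}=\int(\G_n-\py_n)(\G_n-\py_n)^Td\pi+\Sigma_\nu .
\]
For the GAA, $\pi=\N(0,I)$ and $\py_n=\int\G_n\,d\pi$. For the UKI with spread parameter $a>0$, the measure $\pi$ gives mass $1/(2a^2N_\theta)$ to each of the $2N_\theta$ points $\pm a\sqrt{N_\theta}\,\mathbf e_j$, and $\py_n=\G(\pmean_n)$. In both cases $\int\xi\,d\pi=0$ and $\int\xi\xi^Td\pi=I$.

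As in \cite[Section 3.3]{HSS}, set $H_n=(\pCov_n^{\theta y})^T\pCov_n^{-1}$ and $R_n=\pCov_n^{yy}-H_n\pCov_nH_n^T\succeq\Sigma_\nu$. By the Woodbury identity the analysis step is
\begin{equation}\label{eq:an}
C_n^{-1}=\pCov_n^{-1}+H_n^TR_n^{-1}H_n,\qquad m_n=\pmean_n+C_nH_n^TR_n^{-1}(y-\py_n).
\end{equation}
The ExKI is \eqref{eq:an} with $\py_n=\G(\pmean_n)$, $H_n=d\G(\pmean_n)$ and $R_n=\Sigma_\nu$.

The algorithms enter our estimates through one number. We put $\chi=0$ for the ExKI and $\chi=(\int\|\xi\|^4d\pi)^{1/2}$ otherwise. Thus $\chi=aN_\theta$ for the UKI and $\chi=\sqrt{N_\theta(N_\theta+2)}$ for the GAA.

\subsection{A Change of Variables}

Let $W$ be the Cholesky factor of $\Sigma_\omega$. The substitutions $\theta\mapsto W^{-1}(\theta-r_0)$ and $y\mapsto\Sigma_\nu^{-1/2}y$ preserve all three algorithms; for the UKI this holds because $W^{-1}T_n$ is again a Cholesky factor. From now on we therefore take
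\begin{equation}\label{eq:norm}
r_0=0,\qquad \Sigma_\omega=I,\qquad \Sigma_\nu=I,\qquad\text{and write}\quad \eps=1-\alpha .
\end{equation}
Then $\Phi_R(\theta)=\frac12\|y-\G(\theta)\|^2+\frac{\eps^2}2\|\theta\|^2$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The cancellation described in the introduction is the following identity.

\begin{proposition}\label{pr:id}
Let $(\py_n,H_n,R_n)$ in \eqref{eq:an} be arbitrary, with $R_n\succ0$. For any $z\in\R^{N_\theta}$, the vectors $f_n=\pmean_n-(I-\eps\pCov_n)z$ satisfy
\begin{equation}\label{eq:id}
f_{n+1}=\alpha C_n\Big[\pCov_n^{-1}f_n+H_n^TR_n^{-1}\big(y-\py_n-H_n(z-\pmean_n)\big)-\eps^2z\Big].
\end{equation}
\end{proposition}
\begin{proof} See Appendix \ref{sec:app}. \end{proof}

The last two terms in the bracket form the negative gradient, at $z$, of a linearization of $\Phi_R$. This leads us to the \emph{corrected mean}
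\[
z_n=(I-\eps\pCov_n)^{-1}\pmean_n .
\]
It is well defined whenever $(1-\alpha^2)\pCov_n\preceq I$. The iteration preserves this inequality, and every steady state satisfies it.

\section{Theoretical Insights}\label{sec:T}

\subsection{The Nonlinear Setting}

The number $p$ below bounds the predicted covariance and sets the time scale of the iteration. The two cases in (b) correspond to those of \cite[Theorem 1]{HSS}.

\begin{assumption}\label{as}
In the coordinates \eqref{eq:norm} the following hold.
\begin{itemize}
\item[(a)] $\G$ is $C^1$ and $\|d\G(\theta)-d\G(\theta')\|_F\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.
\item[(b)] Either $\alpha\in(0,1)$ and $p\ge1/\eps$; or $\alpha=1$ and $p\ge4/\mu$, where $\mu\in(0,1]$ satisfies $\|d\G(\theta)u\|\ge\mu\|u\|$ for all $\theta,u$.
\item[(c)] For the UKI and GAA only: $d^2\G$ is $M$-Lipschitz in the norm of bilinear maps, and $M\chi p\le L$.
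\end{itemize}
We write $\kappa=\chi\sqrt{N_\theta}\,p^2$, so that $\kappa=0$ for the ExKI.
\end{assumption}

\begin{theorem}\label{th:main}
There are absolute constants $c_0,c_1>0$ with the following property. Consider the ExKI, UKI or GAA under Assumption \ref{as}. Let $\tb$ be a stationary point of $\Phi_R$ such that
\begin{equation}\label{eq:small}
Lp\rho\le c_0,\qquad\text{where}\quad \rho=p\|y-\G(\tb)\|+\eps\|\tb\|+\kappa .
\end{equation}
\begin{itemize}
\item[(i)] The iteration has a locally exponentially stable steady state $(m_\infty,C_\infty)$, with $C_\infty\succ0$ and $\pCov_\infty\prec pI$. It satisfies
$C_\infty^{-1}=H_\infty^TR_\infty^{-1}H_\infty+(\alpha^2C_\infty+I)^{-1}$, and $m_\infty$ is the unique minimizer of
\begin{equation}\label{eq:var}
\tfrac12\big\|R_\infty^{-1/2}\big(y-\py_\infty-H_\infty(\theta-\pmean_\infty)\big)\big\|^2+\tfrac{1-\alpha}2\|\pCov_\infty^{-1/2}\theta\|^2 .
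\end{equation}
Furthermore
\begin{equation}\label{eq:loc}
\|m_\infty-\tb\|\le4\rho,\qquad \|\pmean_\infty-\tb\|\le6\rho,\qquad \|z_\infty-\tb\|\le33Lp\rho^2 .
\end{equation}
\item[(ii)] Suppose that $\sigma:=\|\pCov_1\|\le p$, and put $\rho_1=\sigma^{1/2}(\|m_0-\tb\|+\sigma\rho)$. If $Lp\rho_1\le c_0$ then, for all $n\ge1$,
\begin{equation}\label{eq:rate}
\begin{aligned}
\|\pmean_n-\pmean_\infty\|&\le c_1p^{1/4}\rho_1\,e^{-n/(4p)},\\
\|\pCov_n-\pCov_\infty\|&\le c_1p^{5/4}(\sigma^{1/2}+Lp\rho_1)\,e^{-n/(4p)} .
\end{aligned}
\end{equation}
Hence $(m_n,C_n)$ converges to $(m_\infty,C_\infty)$ at the same exponential rate.
\item[(iii)] If $\|d\G(\theta)-d\G(\theta')\|\le c_0/p$ for all $\theta,\theta'$, then \eqref{eq:rate} holds for every $m_0$ and every $C_0$ with $\sigma\le p$. In particular there is no other steady state with $\pCov\preceq pI$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{sec:app}. \end{proof}

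\begin{remark}\label{re:lin}
If $\G$ is linear then $L=M=0$, so \eqref{eq:small} and the hypothesis of (iii) hold for all data and all large $p$. Every initial condition therefore converges exponentially to a unique steady state, and \eqref{eq:var} becomes \eqref{eq:HSS}. This is \cite[Theorem 1]{HSS}. In addition, \eqref{eq:loc} shows that $z_\infty$ is exactly the minimizer of \eqref{eq:Phi}.
\end{remark}

\begin{remark}
Let $\alpha<1$ and $p=1/\eps$. The principal part of \eqref{eq:small} is
\begin{equation}\label{eq:GN}
L\|y-\G(\tb)\|\le c_0(1-\alpha)^2 .
\end{equation}
Up to the constant, this is the small residual condition of the Gauss--Newton method for $\Phi_R$. The rate is $e^{-(1-\alpha)n/4}$, and no upper or lower bound on $d\G$ is used. Since $\pCov_{n+1}\preceq I+\alpha^2\pCov_n$, every trajectory eventually satisfies $\pCov_n\preceq pI$. Thus (iii) gives convergence from every initial mean and covariance.
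\end{remark}

\begin{remark}
For the ExKI the dimensions enter only through $L$. If $\Sigma_\nu^{-1/2}d\G$ is $L_0$-Lipschitz in operator norm in the original coordinates, one may take $L=L_0(\|\Sigma_\omega\|\operatorname{tr}\Sigma_\omega)^{1/2}$. The additional requirements on the UKI and GAA restrict the width of the quadrature. Multiplying $\Sigma_\omega,\Sigma_\nu,C_0$ by $\tau^2$ multiplies $Lp\kappa$ and $M/L$ by $\tau$, and leaves the other terms in the hypotheses unchanged. So these requirements are met for small $\tau$ or, in the UKI, for small $a$.
\end{remark}

\subsection{Regularization and the Small Noise Limit}

We next verify \eqref{eq:small} from a hypothesis on the true parameter which does not involve $\alpha$.

\begin{corollary}\label{co:reg}
There are absolute constants $c_2,c_3>0$ with the following property. Suppose that Assumption \ref{as}(a) holds and that, for some $S>0$,
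\[
\|y-\G(\td)\|\le\delta,\qquad \td=d\G(\td)^Tw^\dagger,\qquad \max\{\|w^\dagger\|,\|\td\|\}\le S,\qquad LS\le c_2 .
\]
Take $p=1/\eps$. For the UKI and GAA suppose also that Assumption \ref{as}(c) and $\kappa\le\eps S$ hold for each value of $\eps$ used below.
\begin{itemize}
\item[(i)] For every $\eps\in(0,\frac12]$ with $\eps^2S\ge\delta$, condition \eqref{eq:small} holds at any global minimizer $\tb$ of $\Phi_R$. The resulting steady state satisfies $\|m_\infty-\td\|\le31\eps S$.
\item[(ii)] Let $0<\delta\le S/4$ and let $j_*$ be the largest integer with $4^{-j_*}S\ge\delta$. For $j=1,\dots,j_*$ run $\lceil c_3j2^j\rceil$ steps with $\alpha=1-2^{-j}$. Start each run with $C_0\preceq I$, and with $m_0$ equal to the last predicted mean of the previous run ($m_0=r_0$ for $j=1$). Then the final predicted mean is within $92\sqrt{\delta S}$ of $\td$, and the total number of steps is $O\big(\sqrt{S/\delta}\,\log(S/\delta)\big)$.
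\end{itemize}
\end{corollary}
\begin{proof} See Appendix \ref{sec:app}. \end{proof}

\begin{remark}
The order $\sqrt{\delta S}$ is optimal in the worst case under this source condition, already for linear problems \cite[Section 3.2]{EHN}. Smallness of $L\|w^\dagger\|$ is the hypothesis of \cite{EKN}, with a smaller constant. Smallness of $L\|\td\|$ is a step size condition: multiplying $\Sigma_\omega$ by $\tau^2$ multiplies it by $\tau$ and does not change $L\|w^\dagger\|$.

The gain bound \eqref{eq:gain} below implies $\|y-\py_\infty\|\ge\eps\|m_\infty\|$. Hence, if $L>0$ and $\td\ne0$, condition \eqref{eq:GN} with the innovation in place of the Tikhonov residual would fail for all small $\eps$.
\end{remark}

\subsection{Sharpness of the Residual Condition}

One might expect \eqref{eq:GN} to be unnecessary when $\Phi_R$ has no spurious stationary points. The next example shows otherwise.

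\begin{proposition}\label{pr:sharp}
Let $\alpha\in[\frac12,1)$, $p=1/\eps$ and $b=36\eps^2$. For $\theta=(u,v)\in\R^2$ let
\[
\G(u,v)=\big(\eps v+\tfrac12u^2,\,-\tfrac12u^2\big),\qquad y=(2b,b).
\]
Then $\tb=(0,b/\eps)$ is the only stationary point of $\Phi_R$, and it is a nondegenerate global minimizer. Assumption \ref{as} holds for the ExKI with $L=\sqrt2$, and
\[
L\|y-\G(\tb)\|=72\eps^2,\qquad Lp\rho=72+36\sqrt2\,\eps<100 .
\]
The ExKI started at $(m_0,C_0)=(\tb,0)$ converges to a linearly unstable steady state.
\end{proposition}
\begin{proof} See Appendix \ref{sec:app}. \end{proof}

Thus Theorem \ref{th:main} is false with $c_0=100$, for each $\alpha\in[\frac12,1)$. As $\alpha\to1$ only the residual contributes to $Lp\rho$, so the exponent $2$ in \eqref{eq:GN} cannot be lowered.

\section{A Variant on the Basic Algorithm}\label{sec:V}

Let $\alpha\in(0,1)$ and $(1-\alpha^2)\pCov_1\preceq I$; the latter holds if $C_0\preceq I$. Proposition \ref{pr:id} suggests linearizing $\G$ at the corrected mean, that is, using
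\begin{equation}\label{eq:rec}
H_n=d\G(z_n),\qquad \py_n=\G(z_n)+H_n(\pmean_n-z_n),\qquad R_n=I
\end{equation}
in \eqref{eq:an}. Take $z=z_n$ in \eqref{eq:id} and note that $I-\eps\pCov_{n+1}=\alpha(I-\alpha\eps C_n)$. The filter becomes
\[
z_{n+1}=z_n-V_n^{-1}\nabla\Phi_R(z_n),\qquad V_n=C_n^{-1}-\alpha\eps I .
\]
We define the \emph{recentred ExKI} by damping this step. With $g_n=\nabla\Phi_R(z_n)$, let $t_n$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eq:arm}
\Phi_R(z_n-tV_n^{-1}g_n)\le\Phi_R(z_n)-\tfrac t2\langle g_n,V_n^{-1}g_n\rangle .
\end{equation}
Set $z_{n+1}=z_n-t_nV_n^{-1}g_n$ and $\pmean_{n+1}=\alpha m_n=(I-\eps\pCov_{n+1})z_{n+1}$. The covariance update is not damped.

\begin{theorem}\label{th:global}
Let $\G$ be $C^2$, $\alpha\in(0,1)$ and $(1-\alpha^2)\pCov_1\preceq I$. Suppose that the stationary points of $\Phi_R$ are nondegenerate; in the original coordinates this holds for Lebesgue-almost every $r_0$. Then, for every $m_0$, the iterates $(m_n,C_n,z_n)$ of the recentred ExKI converge exponentially. The limit $z_\infty$ is a stationary point of $\Phi_R$, and $m_\infty$ minimizes \eqref{eq:var} for the linearization \eqref{eq:rec}. If $\G$ is linear, then $t_n=1$ for all $n$ and the algorithm is the Kalman filter for \eqref{eq:sds}.
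\end{theorem}
\begin{proof} See Appendix \ref{sec:app}. \end{proof}

In the example of Proposition \ref{pr:sharp}, $z_n$ therefore tends to the global minimizer from every initial mean. Unlike the rate in Theorem \ref{th:main}, the rate here depends on the problem.

\section{Conclusion}

The convergence theorem of \cite{HSS} extends to nonlinear forward maps under a residual condition of the same order as that for the Gauss--Newton method, and this order is sharp. With a shifted linearization point and damping, convergence is global. Some limitations remain. Outside case (iii), Theorem \ref{th:main} needs a starting point within $O(1/(Lp))$ of $\tb$, which is why Corollary \ref{co:reg} uses warm starts. We have not optimized the absolute constants, the factor $p^{1/4}$ or the quadrature term $\kappa$. The stochastic ensemble algorithm is not covered, just as it is not covered by \cite[Theorem 1]{HSS}.

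\appendix
\section{Proof of Theorems}\label{sec:app}

We abbreviate $x_n=\pmean_n$, $P_n=\pCov_n$ and $J_n=H_n^TR_n^{-1}H_n$, so that
\begin{equation}\label{eq:ric}
x_{n+1}=\alpha m_n,\qquad P_{n+1}=I+\alpha^2C_n,\qquad C_n^{-1}=P_n^{-1}+J_n .
\end{equation}
Let $\cP=\{P=P^T: I\preceq P\preceq pI\}$. The symbol $\lesssim$ hides absolute constants only.

\begin{proof}[Proof of Proposition \ref{pr:id}]
By \eqref{eq:an},
\[
C_n^{-1}(m_n-z)=P_n^{-1}(x_n-z)+H_n^TR_n^{-1}\big(y-\py_n-H_n(z-x_n)\big),
\]
and $P_n^{-1}(x_n-z)=P_n^{-1}f_n-\eps z$. By \eqref{eq:ric},
\begin{equation}\label{eq:fm}
f_{n+1}=\alpha(m_n-z+\alpha\eps C_nz).
\end{equation}
Combine these identities and use $\alpha\eps-\eps=-\eps^2$.
\end{proof}

The proof of Theorem \ref{th:main} uses three lemmas. The first compares the three linearizations. We regard $(\py,H,R)$ as a function of the predicted pair $(x,P)$, and write $\bar g=\py-\G(x)$.

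\begin{lemma}\label{le:lin}
Let Assumption \ref{as} hold and let $L\kappa\le1$. For $(x,P),(x',P')\in\R^{N_\theta}\times\cP$ put $\Delta=\|x-x'\|+\kappa\|P-P'\|/p$. Then
\begin{align*}
\|\bar g\|&\le L\kappa^2, & \|H-d\G(x)\|&\le L\kappa, & 0\preceq R-I&\preceq L\kappa I,\\
\|\bar g-\bar g'\|&\le L\kappa\Delta, & \|H-H'\|_F&\le2L\Delta, & \|R-R'\|&\le2L\Delta .
\end{align*}
\end{lemma}
\begin{proof}
For the ExKI this is immediate. Otherwise let $T$ be the Cholesky factor of $P$ and set
\[
g(\xi)=\G(x+T\xi)-\G(x)-d\G(x)T\xi,\qquad Q=\int g\,\xi^Td\pi,\qquad g^\perp=g-\bar g-Q\xi .
\]
Here $\bar g=\int g\,d\pi$ for the GAA and $\bar g=0$ for the UKI. The definitions give
\[
H=d\G(x)+QT^{-1},\qquad R=I+\int g^\perp(g^\perp)^Td\pi .
\]
Let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. The quantities $\bar g,Q,g^\perp$ are linear in $g$. By Bessel's inequality, each of $\|\bar g\|$, $\|Q\|_F$ and $\|g^\perp\|_\pi$ is at most $\|g\|_\pi$. By Taylor's theorem, $\|g\|_\pi\le\frac12Lp\chi\le L\kappa$.

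Along a segment in $\cP$, the matrix $X=T^{-1}\dot T$ is lower triangular and $X+X^T=T^{-1}\dot PT^{-T}$. Since $\|T^{-1}\|\le1$, we have $\|X\|_F\le\sqrt{N_\theta}\|\dot P\|$. Hence
\[
\|T-T'\|\le\sqrt{N_\theta p}\,\|P-P'\|,\qquad \|T^{-1}-T'^{-1}\|\le\sqrt{N_\theta}\,\|P-P'\| .
\]
The remainder $\G(x+u)-\G(x)-d\G(x)u$ is $\frac12M\|u\|^2$-Lipschitz in $x$, and its derivative in $u$ has norm at most $L\|u\|$. Therefore
\[
\|g-g'\|_\pi\le\tfrac12Mp\chi\|x-x'\|+L\sqrt p\,\chi\|T-T'\|\le L\Delta .
\]
It follows that
\[
\|H-H'\|_F\le L\|x-x'\|+L\Delta+\tfrac12Lp\chi\sqrt{N_\theta}\|P-P'\|\le2L\Delta .
\]
Also $\|R-I\|\le(L\kappa)^2$ and $\|R-R'\|\le2L\kappa\cdot L\Delta$. The bounds on $\bar g$ follow because $\kappa\ge1$ for the GAA.
\end{proof}

The second lemma bounds the propagator of a filter with arbitrary time-dependent coefficients. Define
\[
F_k=\alpha C_kP_k^{-1},\qquad \Psi_{n,k}=F_{n-1}\cdots F_k,\qquad \Psi_{n,n}=I,\qquad \Gamma_{n,k}=\Psi_{n,k}P_k .
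\]
For $k<n$ we have $\Gamma_{n,k}=\alpha\Psi_{n,k+1}C_k$. Sums over $k<n$ start at $k=1$.

\begin{lemma}\label{le:green}
Let $P_k\in\cP$ obey \eqref{eq:ric} with any $H_k$ and any $R_k\succeq I$, and let $\sigma=\|P_1\|$. Then, for $1\le k\le n$ and any vectors $v_k$,
\begin{align}
\|\Gamma_{n,k}\|&\le p\,e^{-(n-k)/(2p)},\label{eq:G1}\\
\|P_n-\alpha^{n-k}\Gamma_{n,k}\|&\le\sqrt{p(n-k)},\label{eq:G2}\\
\Big\|\sum_{k<n}\Gamma_{n,k}H_k^TR_k^{-1}v_k\Big\|^2&\le p\sum_{k<n}e^{-(n-k)/p}\|v_k\|^2,\label{eq:G3}\\
\|\Psi_{n,1}\|&\le e\,\sigma^{1/2}e^{-n/(2p)}.\label{eq:G4}
\end{align}
\end{lemma}
\begin{proof}
Fix $n$ and a unit vector $u$. Put
\[
\psi_k=\Psi_{n,k}^Tu,\qquad \phi_k=P_k\psi_k=\Gamma_{n,k}^Tu,\qquad \cE_k=\langle\psi_k,P_k\psi_k\rangle,\qquad h_k=\|R_k^{-1/2}H_k\phi_k\| .
\]
For $k<n$ we have $\phi_k=\alpha C_k\psi_{k+1}$, so \eqref{eq:ric} gives
\begin{equation}\label{eq:en}
\phi_{k+1}=\alpha\phi_k+\psi_{k+1},\qquad \cE_{k+1}=\cE_k+h_k^2+\|\psi_{k+1}\|^2 .
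\end{equation}
Since $\|\psi_{k+1}\|^2\ge\cE_{k+1}/p$, we obtain $\cE_k+h_k^2\le e^{-1/p}\cE_{k+1}$. Also $\cE_n\le p$. Iterating and telescoping,
\[
\cE_k\le pe^{-(n-k)/p},\qquad \sum_{k<n}e^{(n-k)/p}h_k^2\le p .
\]
The first bound and $\|\phi_k\|^2\le p\cE_k$ give \eqref{eq:G1}. The second and the Cauchy--Schwarz inequality give \eqref{eq:G3}. By \eqref{eq:en}, $\phi_n-\alpha^{n-k}\phi_k=\sum_{j=k+1}^n\alpha^{n-j}\psi_j$ and $\sum_{j=2}^n\|\psi_j\|^2\le p$, which gives \eqref{eq:G2}.

Finally $\|P_j\|\le p_j:=\min\{p,\sigma+j-1\}$, so $\cE_{j-1}\le(1-1/p_j)\cE_j$ and
\[
\|\psi_1\|^2\le\cE_1\le p_n\prod_{j=2}^n\Big(1-\frac1{p_j}\Big)=\sigma\prod_{j=1}^{n-1}\frac{p_{j+1}-1}{p_j}.
\]
Each factor in the last product is at most $1$, and equals $1-1/p$ when $j\ge p$. Thus $\|\psi_1\|^2\le\sigma e^{-(n-1-p)/p}$, which gives \eqref{eq:G4} because $p\ge1$.
\end{proof}

The third lemma handles a convolution kernel whose norm decays only like $1/s$. The triangle inequality would lose a factor $\log p$ there, and with it the uniformity in $\alpha$.

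\begin{lemma}\label{le:max}
Let $B$ be symmetric with $0\preceq B\preceq I$, and let $t\in(0,1]$. For matrices $Y_1,Y_2,\dots$ put $Z_n=\sum_{s=1}^{n-1}t^s(I-B)B^{s-1}Y_{n-s}$. Then $\sum_n\|Z_n\|_F^4\le4\sum_n\|Y_n\|_F^4$.
\end{lemma}
\begin{proof}
We use the Hardy--Littlewood maximal theorem for sequences \cite{HL}: if $\gamma\ge0$ and $\gamma_k^*=\sup_{m\ge1}m^{-1}\sum_{s=1}^m\gamma_{k+s}$, then $\|\gamma^*\|_{\ell^2}\le2\|\gamma\|_{\ell^2}$.

We may assume $B=\operatorname{diag}(b_j)$. The $j$th row of $Z$ is then the convolution of the $j$th row of $Y$ with $K_s^j=t^s(1-b_j)b_j^{s-1}$. This kernel is nonnegative and nonincreasing, and its sum is at most $1$. Hence $\|Z_n^j\|^2\le\sum_sK_s^j\|Y_{n-s}^j\|^2$ by the Cauchy--Schwarz inequality, and $\sum_sK_s^j\gamma_{k+s}\le\gamma_k^*$ by summation by parts. Summing over rows,
\[
\sum_n\gamma_n\|Z_n\|_F^2\le\sum_k\gamma_k^*\|Y_k\|_F^2\le2\|\gamma\|_{\ell^2}\Big(\sum_k\|Y_k\|_F^4\Big)^{1/2}.
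\]
Take the supremum over $\|\gamma\|_{\ell^2}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We take $c_0\le1/59$, and decrease it once more in Step 5. No implied constant depends on $c_0$. Note that $p\ge1$ and $L\kappa\le c_0/p$, so Lemma \ref{le:lin} applies and $I\preceq R\preceq2I$.

\medskip\noindent\emph{Step 1: covariance bounds.}
Let $(\py,H,R)$ be the linearization at some $(x,P)\in\R^{N_\theta}\times\cP$, and let $J=H^TR^{-1}H$. If $\alpha<1$, then $1+\alpha^2p<p$. If $\alpha=1$, then $L\kappa\le\mu/4$, so that $J\succeq\frac9{32}\mu^2I\succeq4p^{-2}I$; and $1+p^2/(p+4)<p$ because $p\ge4$. In both cases
\begin{equation}\label{eq:inv}
J+\eps^2I\succeq p^{-2}I,\qquad I+\alpha^2(p^{-1}I+J)^{-1}\prec pI .
\end{equation}
In particular, $P_1\in\cP$ implies $P_n\in\cP$ for all $n$.

For an eigenvalue $s$ of $J$, let $\varphi(s)$ be the positive root $t$ of $1/t+\alpha^2/(1+st)=1$. The left side is strictly decreasing in $t$. By \eqref{eq:inv} the root exists and lies in $[1,p)$, and it depends continuously on $s$. The matrices $P'=\varphi(J)$ and $C'=(P'^{-1}+J)^{-1}$ commute with $J$ and satisfy $P'=I+\alpha^2C'$. Moreover
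\[
C'JC'\preceq P'JC'=P'-C'=I-(1-\alpha^2)C'\preceq I,
\]
which is the gain bound
\begin{equation}\label{eq:gain}
\|C'H^TR^{-1/2}\|\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: construction of the steady state.}
Now suppose also that $\|x-\tb\|\le6\rho$. By \eqref{eq:inv} there is a unique pair $(z,\lambda)$ with
\begin{equation}\label{eq:zl}
R\lambda=y-\py-H(z-x),\qquad H^T\lambda=\eps^2z .
\end{equation}
Put $\beta=\eps P'z$ and $x'=z-\beta$. We claim that $\|x'-\tb\|\le6\rho$.

Let $\bar r=y-\G(\tb)$ and $\bar H=d\G(\tb)$, so that $\bar H^T\bar r=\eps^2\tb$ and $\|\bar r\|\le\rho/p$. Put
\[
u=z-\tb,\qquad v=\G(\tb)-\py-H(\tb-x)-(R-I)\bar r .
\]
Then \eqref{eq:zl} gives
\[
R(\lambda-\bar r)=v-Hu,\qquad (J+\eps^2I)u=H^TR^{-1}v+(H-\bar H)^T\bar r .
\]
By Lemma \ref{le:lin} and $\kappa\le\rho$, we have $\|v\|\le(18+6+1+1)L\rho^2$ and $\|H-\bar H\|\le7L\rho$. Let $\cE^2=\langle u,(J+\eps^2I)u\rangle$, so that $\|R^{-1/2}Hu\|\le\cE$ and $\|u\|\le p\cE$. Testing the second equation with $u$ gives $\cE\le\|v\|+7L\rho^2\le33L\rho^2$. The first equation then gives $\|\lambda-\bar r\|\le59L\rho^2$. Thus
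\begin{equation}\label{eq:b1}
\|u\|\le33Lp\rho^2\le\rho,\qquad \|\lambda\|\le2\rho/p,\qquad \eps\|z\|\le2\rho .
\end{equation}
If $\eps>0$, then $\eps C'z=C'H^T\lambda/\eps$ and $1/\eps\le p$. By \eqref{eq:gain} and $P'=I+\alpha^2C'$,
\begin{equation}\label{eq:b2}
\eps\|C'z\|\le\sqrt2\,p\|\lambda\|\le3\rho,\qquad \|\beta\|\le5\rho .
\end{equation}
If $\eps=0$ these bounds are trivial. The claim follows.

The continuous map $(x,P)\mapsto(x',P')$ therefore sends the compact convex set $\{\|x-\tb\|\le6\rho\}\times\cP$ into itself. By Brouwer's theorem it has a fixed point $(x_*,P_*)$. From now on starred quantities, and $z,\lambda,\beta$, refer to this point.

Start the algorithm at $(x_1,P_1)=(x_*,P_*)$. Then $P_2=P_*$ and $f_1=0$, and \eqref{eq:id} and \eqref{eq:zl} give $f_2=0$. So $(x_*,P_*)$ is a steady state, with $z_\infty=z$. By \eqref{eq:fm}, $m_\infty=z-\alpha\eps C_*z$, and \eqref{eq:loc} follows from \eqref{eq:b1} and \eqref{eq:b2}. Since $m_\infty-x_*=\eps m_\infty$, the analysis step reads
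\[
\eps P_*^{-1}m_\infty=H_*^TR_*^{-1}\big(y-\py_*-H_*(m_\infty-x_*)\big).
\]
This is the first order condition for the strictly convex functional \eqref{eq:var}. Part (i) is proved, apart from stability.

\medskip\noindent\emph{Step 3: exact formulae for the errors.}
Consider any trajectory with $P_1\in\cP$. Write
\begin{gather*}
\tx_k=x_k-x_*,\qquad \tP_k=P_k-P_*,\qquad E_k=H_k-H_*,\qquad D_k=R_k-R_*,\\
q_k=\py_*-\py_k+H_k\tx_k,\qquad A=\alpha C_*P_*^{-1}=\alpha(I+P_*J_*)^{-1}.
\end{gather*}
The matrix $A$ is symmetric, commutes with $P_*$, and satisfies $0\preceq A\preceq I$. From $C_k-C_*=C_k(C_*^{-1}-C_k^{-1})C_*$ we get $\tP_{k+1}=F_k\tP_kA-\alpha C_k(J_k-J_*)P_*A$. Hence
\begin{equation}\label{eq:dP}
\tP_n=\Psi_{n,1}\tP_1A^{n-1}-\sum_{k<n}\Gamma_{n,k}(J_k-J_*)P_*A^{n-k},
\end{equation}
where, by direct expansion,
\begin{equation}\label{eq:dJ}
J_k-J_*=E_k^TR_*^{-1}H_*+H_k^TR_k^{-1}(E_k-D_kR_*^{-1}H_*).
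\end{equation}
Next apply Proposition \ref{pr:id} with the present $z$, for which $f_k=\tx_k+\eps\tP_kz$. By \eqref{eq:zl}, $y-\py_k-H_k(z-x_k)=R_*\lambda+q_k-E_k\beta$ and $\eps^2z=H_*^T\lambda$. So
\[
f_{k+1}=F_kf_k+\alpha C_k\big[E_k^T\lambda+H_k^TR_k^{-1}(q_k-E_k\beta-D_k\lambda)\big].
\]
Solve this recursion and subtract $\eps\tP_nz$, using \eqref{eq:dP}, \eqref{eq:dJ} and $\eps P_*z=\beta$. With $\ell_s=R_*^{-1}H_*A^s\beta$, the result is $\tx_n=u_n^{(0)}+u_n^{(1)}+u_n^{(2)}+u_n^{(3)}$, where
\begin{align*}
u_n^{(0)}&=\Psi_{n,1}\big(\tx_1+\eps\tP_1(I-A^{n-1})z\big), &
u_n^{(1)}&=\sum_{k<n}\Gamma_{n,k}E_k^T\lambda,\\
u_n^{(2)}&=\sum_{k<n}\Gamma_{n,k}H_k^TR_k^{-1}v_{n,k}, &
u_n^{(3)}&=\sum_{k<n}\Gamma_{n,k}E_k^T\ell_{n-k},
\end{align*}
and $v_{n,k}=q_k-E_k(I-A^{n-k})\beta-D_k(\lambda+\ell_{n-k})$.

The kernel $\ell_s$ has the form required by Lemma \ref{le:max}. Let $U=R_*^{-1/2}H_*$ and $B=(I+UP_*U^T)^{-1}$, so that $UA=\alpha BU$. Let $w=R_*^{1/2}\lambda/\eps$ if $\eps>0$, and $w=0$ otherwise. Then $\beta=P_*U^Tw$, and so for $s\ge1$
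\begin{equation}\label{eq:ell}
\ell_s=\alpha^sR_*^{-1/2}(I-B)B^{s-1}w,\qquad \|w\|\le3\rho,\qquad \|(I-B)B^{s-1}\|\le1/s .
\end{equation}

\medskip\noindent\emph{Step 4: estimates in a weighted $\ell^4$ norm.}
For a sequence $u$ define $[u]_0=0$ and
\[
[u]_n=\Big(\frac1p\sum_{k=1}^ne^{k/p}\|u_k\|^4\Big)^{1/4},\qquad\text{so that}\quad \|u_n\|\le p^{1/4}e^{-n/(4p)}[u]_n .
\]
For nonnegative sequences $v$ and $K$ we use three implications, in which the hypothesis is assumed for all $n$:
\begin{align}
\|u_n\|\le\sum_{k<n}K_{n-k}e^{-(n-k)/(4p)}v_k&\quad\Longrightarrow\quad[u]_n\le\|K\|_{\ell^1}[v]_{n-1},\label{eq:Y1}\\
\|u_n\|^2\le p\sum_{k<n}e^{-(n-k)/p}v_k^2&\quad\Longrightarrow\quad[u]_n\le\sqrt2\,p\,[v]_{n-1},\label{eq:Y2}\\
\|u_n\|^2\le p\sum_{k<n}e^{-(n-k)/p}v_k^4&\quad\Longrightarrow\quad[u]_n\le p\,[v]_{n-1}^2 .\label{eq:Y3}
\end{align}
The first is Young's inequality $\ell^1*\ell^4\subset\ell^4$. For the others, multiply by $e^{n/(2p)}$ and use $\ell^1*\ell^2\subset\ell^2$. The kernel $(e^{-s/(2p)})_{s\ge1}$ has $\ell^1$ norm at most $2p$, which gives \eqref{eq:Y2}. Its $\ell^2$ norm is at most $p^{1/2}$, which gives $p^{1/2}[u]_n^2\le p\cdot p^{1/2}\cdot p[v]_{n-1}^4$ and hence \eqref{eq:Y3}.

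Set
\[
\Delta_k=\|\tx_k\|+\kappa\|\tP_k\|/p,\qquad X_n=[\Delta]_n,\qquad
\rho_0=\sigma^{1/2}\big(\|\tx_1\|+\rho\min\{\sigma,\|\tP_1\|\}\big).
\]
By Lemma \ref{le:lin}, $\|E_k\|_F\le2L\Delta_k$, $\|D_k\|\le2L\Delta_k$ and
\begin{equation}\label{eq:q}
\|q_k\|\le\|\G(x_*)-\G(x_k)+d\G(x_k)\tx_k\|+2L\kappa\Delta_k\le\tfrac12L\Delta_k^2+2L\rho\Delta_k .
\end{equation}

\emph{The term $u^{(0)}$.} The vector $\eps\tP_1(I-A^{n-1})z$ has norm at most $2\rho\|\tP_1\|$. It also equals $\eps P_1(I-A^{n-1})z-(I-A^{n-1})\beta$, which has norm at most $7\sigma\rho$. By \eqref{eq:G4}, $[u^{(0)}]_n\lesssim\rho_0$.

\emph{The term $u^{(1)}$.} By \eqref{eq:G1}, \eqref{eq:b1} and \eqref{eq:Y1}, $[u^{(1)}]_n\lesssim Lp\rho X_{n-1}$.

\emph{The term $u^{(2)}$.} By \eqref{eq:b1}, \eqref{eq:b2}, \eqref{eq:ell} and \eqref{eq:q}, $\|v_{n,k}\|\le\frac12L\Delta_k^2+22L\rho\Delta_k$. By \eqref{eq:G3}, \eqref{eq:Y2} and \eqref{eq:Y3},
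\[
[u^{(2)}]_n\lesssim Lp\rho X_{n-1}+LpX_{n-1}^2 .
\]

\emph{The term $u^{(3)}$.} Let $t=e^{-1/(4p)}$ and $Y_k=t^{-k}R_*^{-1/2}E_k$, and let $Z_n$ be as in Lemma \ref{le:max}. By \eqref{eq:ell},
\[
t^{-n}u_n^{(3)}=P_nZ_n^Tw+\sum_{s=1}^{n-1}\Upsilon_{n,s}Y_{n-s}^T(I-B)B^{s-1}w,\qquad
\Upsilon_{n,s}=t^{-s}\alpha^s\Gamma_{n,n-s}-t^sP_n .
\]
We have $\|\Upsilon_{n,s}\|\lesssim\sqrt{ps}\,t^s$. For $s\le p$ this follows from \eqref{eq:G2} and $p(t^{-s}-t^s)\lesssim s$. For $s>p$, \eqref{eq:G1} gives $\|\Upsilon_{n,s}\|\le2pt^s$. The sum is therefore bounded by a convolution of $\|Y_k\|$ with a kernel of $\ell^1$ norm
\[
\lesssim\rho\sum_{s\ge1}\sqrt{p/s}\;t^s\lesssim p\rho .
\]
The first term has norm at most $3p\rho\|Z_n\|_F$. We bound it by Lemma \ref{le:max}, applied to the sequence $Y_1,\dots,Y_{n-1},0,\dots$. Together these estimates give $[u^{(3)}]_n\lesssim Lp\rho X_{n-1}$.

\emph{The covariance.} For $s\ge1$, \eqref{eq:gain} gives $\|R_*^{-1}H_*P_*A^s\|=\alpha\|R_*^{-1}H_*C_*A^{s-1}\|\le1$. Also $\|P_*A^s\|\le p$. Insert \eqref{eq:dJ} in \eqref{eq:dP} and apply the result to a unit vector. By \eqref{eq:G1}, \eqref{eq:G3} and \eqref{eq:G4},
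\[
\|\tP_n\|\lesssim\sigma^{1/2}\|\tP_1\|e^{-n/(2p)}+Lp\sum_{k<n}e^{-(n-k)/(2p)}\Delta_k
+Lp\Big(p\sum_{k<n}e^{-(n-k)/p}\Delta_k^2\Big)^{1/2}.
\]
By \eqref{eq:Y1} and \eqref{eq:Y2},
\begin{equation}\label{eq:Pn}
[\tP]_n\lesssim\sigma^{1/2}\|\tP_1\|+Lp^2X_{n-1}.
\end{equation}
Since $\kappa\le\rho$ and $\|\tP_1\|/p\le\min\{\sigma,\|\tP_1\|\}$, it follows that $\kappa[\tP]_n/p\lesssim\rho_0+Lp\rho X_{n-1}$.

\medskip\noindent\emph{Step 5: conclusion.}
Adding the estimates, we find an absolute constant $c$ such that
\begin{equation}\label{eq:boot}
X_n\le c\big(\rho_0+c_0X_{n-1}+LpX_{n-1}^2\big),\qquad X_0=0 .
\end{equation}
Choose $c_0$ so that $c\,c_0(2+16c)\le\frac12$. If $Lp\rho_0\le8c_0$, induction gives $X_n\le2c\rho_0$ for all $n$. With \eqref{eq:Pn},
\begin{equation}\label{eq:fin}
\|\tx_n\|\lesssim p^{1/4}\rho_0e^{-n/(4p)},\qquad
\|\tP_n\|\lesssim p^{1/4}\big(\sigma^{1/2}\|\tP_1\|+Lp^2\rho_0\big)e^{-n/(4p)} .
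\end{equation}
We have $P_*\prec pI$ and $\rho_0\le p^{1/2}(\|\tx_1\|+\rho\|\tP_1\|)$. So \eqref{eq:fin} applies near the steady state and proves local exponential stability. This completes (i).

In general $\|\tx_1\|\le\|m_0-\tb\|+\eps\|\tb\|+6\rho$, so $\rho_0\le8\rho_1$, and \eqref{eq:fin} proves (ii).

Under the hypothesis of (iii), the Taylor remainder in \eqref{eq:q} is at most $c_0\Delta_k/p$. Using \eqref{eq:Y2} instead of \eqref{eq:Y3}, we may replace $LpX_{n-1}^2$ in \eqref{eq:boot} by $c_0X_{n-1}$; we take $c$ large enough to cover both versions. The induction then needs no condition on $\rho_0$. Any other steady state with $\pCov\preceq pI$ is a constant trajectory which converges to $(x_*,P_*)$, and so equals it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:reg}]
We take $c_2\le c_0/155$, and first repeat the estimate of \cite{EKN}. A global minimizer $\tb$ exists by coercivity. Let $\bar r=y-\G(\tb)$. The inequality $\Phi_R(\tb)\le\Phi_R(\td)$ and the source condition give
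\begin{align*}
\|\bar r\|^2+\eps^2\|\tb-\td\|^2&\le\delta^2+2\eps^2\langle w^\dagger,d\G(\td)(\td-\tb)\rangle\\
&\le\delta^2+2\eps^2S\big(\|\bar r\|+\delta+\tfrac12L\|\tb-\td\|^2\big).
\end{align*}
Equivalently,
\[
(\|\bar r\|-\eps^2S)^2+\eps^2(1-LS)\|\tb-\td\|^2\le(\delta+\eps^2S)^2 .
\]
Since $\delta\le\eps^2S$, we obtain $\|\bar r\|\le3\eps^2S$ and $\|\tb-\td\|\le3\eps S$. Hence $\rho\le7\eps S$ and $Lp\rho\le7LS\le c_0$. By \eqref{eq:loc}, $\|m_\infty-\td\|\le31\eps S$ and $\|\pmean_\infty-\td\|\le45\eps S$. This proves (i).

For (ii) we show by induction that run $j$, in which $\eps=2^{-j}$, ends within $46\eps S$ of $\td$. It starts within $92\eps S$ of $\td$, by the induction hypothesis or, for $j=1$, because $\|\td\|\le S$. Since $\sigma\le2\le p$, we have $\rho_1\le\sqrt2(95+14)\eps S\le155\eps S$, so Theorem \ref{th:main}(ii) applies. For a large enough absolute constant $c_3$, \eqref{eq:rate} gives $\|\pmean_n-\pmean_\infty\|\le\eps S$ when $n\ge c_3j2^j$. This closes the induction. Finally $2^{-j_*}<2\sqrt{\delta/S}$, and the total number of steps is $O(j_*2^{j_*})$ with $2^{j_*}\le\sqrt{S/\delta}$.
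\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
The equation $\partial_v\Phi_R=0$ gives $\eps v=b-u^2/4$, and then $\partial_u\Phi_R=u(\eps^2+\frac34u^2)$. So $\tb$ is the only stationary point. It is the global minimizer by coercivity, and the Hessian there is $\operatorname{diag}(\eps^2,2\eps^2)$. The residual is $\bar r=(b,b)$, which gives the stated values.

States with $u=0$ and diagonal $P$ form an invariant set. On it the ExKI is the Kalman filter for the linear map $(u,v)\mapsto(\eps v,0)$. By Remark \ref{re:lin}, the given trajectory converges to
\[
P_*=\operatorname{diag}\Big(\frac1{1-\alpha^2},\frac h{\eps^2}\Big),\qquad x_*=(I-\eps P_*)\tb .
\]
Here $h>0$ solves $h=\eps^2+\alpha^2h/(1+h)$, so that $h=\eps(\sqrt{1+\alpha^2}-\alpha)>\frac25\eps$.

Apply Proposition \ref{pr:id} with $z=\tb$. At $x=(u,v)$ we have $d\G(x)^T\bar r=\eps^2\tb$ and $y-\G(x)-d\G(x)(\tb-x)=\bar r+O(u^2)$. Hence $f_{n+1}=F_nf_n+O(u^2)$, and the linearization at the steady state preserves the subspace $\dot f=0$.

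In this subspace take the tangent vector with $\dot P=\Xi:=\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$. Then $\dot x=-\eps\Xi\tb=(-b,0)$ and $\dot J=-\eps b\,\Xi$. With $A=\operatorname{diag}(\alpha,\alpha/(1+h))$, the covariance component after one step is
\[
A\Xi A+\alpha^2\eps b\,C_*\Xi C_*=\zeta\,\Xi,\qquad
\zeta=\frac{\alpha^2}{1+h}\Big(1+\frac{36h}{1+\alpha}\Big)\ge\frac{\alpha^2+6h}{1+h}.
\]
So $\zeta$ is an eigenvalue of the linearization. It exceeds $1$ because $5h>2\eps>1-\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:global}]
In the original coordinates, let $\Phi$ be the first term of \eqref{eq:Phi}. The stationary points are the preimages of $r_0$ under the $C^1$ map $\theta\mapsto\theta+\eps^{-2}\Sigma_\omega\nabla\Phi(\theta)$. They are all nondegenerate exactly when $r_0$ is a regular value. By Sard's theorem, the critical values of a $C^1$ map of $\R^{N_\theta}$ into itself form a null set.

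Return to the coordinates \eqref{eq:norm}. Since $(1-\alpha^2)I\preceq P_n^{-1}\preceq I$,
\begin{equation}\label{eq:V}
\eps I+H_n^TH_n\preceq V_n\preceq I+H_n^TH_n .
\end{equation}
If $\G$ is linear then $V_n\succeq\nabla^2\Phi_R$, so \eqref{eq:arm} holds with $t=1$. Also \eqref{eq:rec} is exact, and the algorithm is the Kalman filter.

In general the $z_n$ remain in the compact set $\{\Phi_R\le\Phi_R(z_1)\}$. Thus $H_n$ and $g_n$ are bounded, and all trial points lie in a fixed ball, on which $\|\nabla^2\Phi_R\|\le\Lambda$, say. By Taylor's theorem and \eqref{eq:V}, condition \eqref{eq:arm} holds for $t\le\min\{1,\eps/\Lambda\}$. Hence $t_n$ is bounded below, and for some $\gamma>0$
\begin{equation}\label{eq:desc}
\Phi_R(z_n)-\Phi_R(z_{n+1})\ge\gamma\|g_n\|^2,\qquad \|z_{n+1}-z_n\|\le\|g_n\|/\eps .
\end{equation}
So $g_n\to0$ and every limit point of $(z_n)$ is stationary. The compact set contains finitely many stationary points, and the steps tend to zero. Therefore $z_n$ converges to one of them, $z_\infty$.

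By nondegeneracy there is $\gamma'$ such that, for large $n$,
\[
\|z_n-z_\infty\|\le\gamma'\|g_n\|,\qquad 0\le\Phi_R(z_n)-\Phi_R(z_\infty)\le\gamma'\|g_n\|^2 .
\]
With \eqref{eq:desc}, this shows that $\Phi_R(z_n)-\Phi_R(z_\infty)$ decays geometrically. So do $\|g_n\|$, $\|z_n-z_\infty\|$ and $\|J_n-J_*\|$, where $J_*=d\G(z_\infty)^Td\G(z_\infty)$.

Let $p=1/\eps$ and $P_*=\varphi(J_*)$. The derivation of \eqref{eq:dP} used only the covariance recursion, so \eqref{eq:dP}, \eqref{eq:G1} and \eqref{eq:G4} show that $P_n\to P_*$ exponentially. The same follows for $x_n=(I-\eps P_n)z_n$, and hence for $(m_n,C_n)$. Since $\nabla\Phi_R(z_\infty)=0$, the limit is a steady state of the undamped filter \eqref{eq:an}, \eqref{eq:rec}. The characterization \eqref{eq:var} follows as in Step 2 above.
\end{proof}

\end{document}
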